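# Orders of convergence of Lagrange multiplier methods for elastic contact on a smooth part of the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrange multiplier methods with a fixed parameter are studied for frictionless elastic contact in two and three dimensions. Contact is assumed to stay inside a part of the boundary where the data are smooth. Rigid displacements are allowed under a nondegeneracy condition, and the initial multiplier must be sufficiently regular (zero will do). If the contact pressure lies in $H^s$, $1/2\le s<1$, the displacement error after $k$ steps is $o(k^{-s-1/2})$. For a restarted accelerated method it is $o(k^{-2s-1})$. One can always take $s=1/2$, and in the plane any $s<1$. If every $s<1$ is admissible and the pressure has a square-root edge, the two orders of convergence are exactly $3/2$ and $3$.

## Introduction

The modified (augmented) Lagrangian method replaces a contact problem by a sequence of unconstrained problems with one fixed parameter. Namm and Woo [14] studied it for a semicoercive body and proved convergence of the energy for solutions in $H^2$. Their theorem on convergence to a saddle point concerns a proximal variant and assumes that the iterates are bounded in $H^2$. See also [19] for convergence in function space.

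These results leave open the speed of convergence. The dual functional is not strongly concave in $L_2$, so the linear rates of the discrete theory do not apply. The general theory [5, 16] gives the order $k^{-1/2}$ for the displacement. Acceleration [6, 15], applied to contact by Kanno [9], gives $k^{-1}$. We know of no better published exponents for this problem. Related estimates concern penalty methods with a growing parameter [2], linear ill-posed equations [3], and regularization under source conditions [4, 18].

We assume that contact stays away from corners and rough data, and that rigid displacements are nondegenerate (conditions (A) and (B) below). The material may be anisotropic and inhomogeneous. For a sufficiently regular initial multiplier we prove the following.

- The iterates converge in $H^2$ near the contact zone. The displacement error is $o(k^{-1})$, and $o(k^{-2})$ with acceleration and restarts (Theorem 5).
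- If the pressure lies in $H^s$ for all $s<1$, the errors are $O(k^{-3/2+\varepsilon})$ and $O(k^{-3+\varepsilon})$. In the plane this regularity is automatic (Theorems 2 and 5).
- If such a pressure also has a square-root edge, as in Hertz contact, the errors equal $k^{-3/2+o(1)}$ and $k^{-3+o(1)}$ (Theorem 7).

These statements hold for the modified Lagrangian with any fixed parameter. They also hold for the classical Lagrangian with a small parameter, where a step costs one linear elasticity solve.

The proof differentiates the multiplier update along the boundary, as one does in regularity theory [10]. The largest term vanishes, because the derivatives of the exact pressure and the exact gap are orthogonal. The remaining terms let the $H^1$ norm of the multiplier grow only slowly, and this forces the error to decay. The acceleration is of the type introduced in [1, 6, 15], and scheduled restarts are also known [17]. The new part is the analysis.

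## 1. Semicoercive contact problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary is divided into disjoint open parts $\Gamma_O,\Gamma_K,\Gamma_P$ and a null set. Let $n$ be the outer normal, $v_n=v\cdot n$, and
$$W=\{v\in[H^1(\Omega)]^d:\ v_n=0\text{ on }\Gamma_O\}.$$
A part of $\Gamma_O$ may also be clamped. Put
$$a(v,z)=\int_\Omega c_{ijkm}\varepsilon_{km}(v)\varepsilon_{ij}(z)\,d\Omega,\qquad L(v)=\int_\Omega F\cdot v\,d\Omega+\int_{\Gamma_P}T\cdot v\,d\Gamma .$$
Here $\varepsilon_{ij}$ is the strain tensor. The moduli are bounded, have the usual symmetries, and are uniformly positive on symmetric matrices. The loads $F,T$ and the initial gap $g$ are square integrable. The contact problem is
$$J(v)=\tfrac12a(v,v)-L(v)\to\min,\qquad v\in W,\quad v_n\le g\text{ on }\Gamma_K. \tag{1}$$
Its admissible set is assumed nonempty. Let $R$ be the space of rigid displacements in $W$.

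**(A)** Either $R=\{0\}$, or $L|_R\neq0$ and every nonzero $\rho\in R$ has the following two properties: $\rho_n\ne0$ a.e. on $\Gamma_K$, and $L(\rho)<0$ if $\rho_n\le0$ on $\Gamma_K$.

For the trapezoid of [14], this is the solvability condition of that paper. Under (A), problem (1) has a solution $u$ [7]. Let $w=g-u_n$ be its gap.

**(B)** There are an open set $\Sigma\subset\Gamma_K$ and a compact set $\Sigma_0\subset\Sigma$ such that $w\ge\mathrm{const}>0$ a.e. on $\Gamma_K\setminus\Sigma_0$. The surface $\Sigma$ and the function $g|_\Sigma$ are $C^\infty$. The moduli and $F$ are $C^\infty$ up to the boundary near $\Sigma$.

Conditions (A) and (B) are assumed throughout. They put no restriction on the shape of the contact set inside $\Sigma_0$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\Gamma_K)$, and $\langle\cdot,\cdot\rangle$ for the corresponding duality. The symbol $\|\cdot\|_s$ denotes the $H^s$ norm of a distribution supported in a fixed compact subset of $\Sigma$.

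By the local regularity theorem of Kinderlehrer [10], $u$ is in $H^2$ near every point of $\Sigma$. The constraint is inactive outside $\Sigma_0$. Hence there is a contact pressure $p\in H^{1/2}$, supported in $\Sigma_0$, such that
$$a(u,v)+(p,v_n)=L(v)\quad\forall v\in W,\qquad p\ge0,\quad w\ge0,\quad pw=0. \tag{2}$$

Let $\Pi$ be the $L_2(\Omega)$-orthogonal projection onto $R$. By Korn's inequality, the form $\tilde a(v,z)=a(v,z)+\int_\Omega\Pi v\cdot\Pi z\,d\Omega$ is coercive on $W$. Define $u_0,Zf\in W$ by
$$\tilde a(u_0,v)=L(v),\qquad \tilde a(Zf,v)=\langle f,v_n\rangle\qquad\forall v\in W,$$
and put $Nf=(Zf)_n|_{\Gamma_K}$ and $\|f\|_N^2=\langle f,Nf\rangle$. The operator $N$ is symmetric and nonnegative.

We say that $v$ is *in equilibrium* with $l$ if $a(v,z)+(l,z_n)=L(z)$ for all $z\in W$. Equivalently, $(l,\rho_n)=L(\rho)$ for all $\rho\in R$ and $v=u_0-Zl+\Pi v$. In that case
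$$v-u=-Z(l-p)+\Pi(v-u),\qquad a(v-u,v-u)=\|l-p\|_N^2. \tag{3}$$

Fix $\chi\in C_0^\infty(\Sigma)$ with $0\le\chi\le1$ and $\chi=1$ near $\Sigma_0$. The trace and extension theorems give
$$\|v_n\|_{L_4}\le C\|v\|_W,\qquad \|Nf\|_{L_4}+\|\chi f\|_{-1/2}\le C\|f\|_N . \tag{4}$$
Also $\|f\|_N\le C\|f\|$, and $\|f\|_N\le C\|f\|_{-1/2}$ for $f$ supported in a fixed compact subset of $\Sigma$.

We use three standard facts about the linear traction problem (see [8, Chapters 18 and 20]).

1. On $\Sigma$, $N$ is a classical elliptic pseudodifferential operator of order $-1$.
2. The function $Nf$ is smooth on $\Sigma\setminus\operatorname{supp}f$, with local bounds in terms of $\|f\|$.
3. For $s\ge0$, $Z$ maps $L_2(\Gamma_K)\cap H^s_{loc}(\Sigma)$ continuously into $H^{s+3/2}$ near each point of $\Sigma$.

In particular, $N$ maps $L_2(\Gamma_K)$ into $H^1_{loc}(\Sigma)$. Since $u_0$ is smooth near $\Sigma$, we also have $w-Np\in C^\infty(\Sigma)$.

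Choose finitely many smooth tangent vector fields $X_\nu$, compactly supported in $\Sigma$, which span the tangent space on $\operatorname{supp}\chi$. Write $Xf=(X_\nu f)_\nu$. For $e,f\in L_2(\Gamma_K)\cap H^{1/2}_{loc}(\Sigma)$ define the symmetric nonnegative form
$$q(e,f)=\sum_\nu\langle X_\nu e,NX_\nu f\rangle,\qquad q(f)=q(f,f).$$
Then, for $\phi\in H^1$ supported in $\operatorname{supp}\chi$,
$$\begin{gathered}\|\chi f\|_{1/2}^2\le C\big(q(f)+\|f\|^2\big),\qquad |q(\phi,f)|\le C\|\phi\|_1\|f\|,\\ |\langle Xe,XNf\rangle-q(e,f)|\le C\|e\|\,\|f\|.\end{gathered} \tag{5}$$
The first bound follows from (4) applied to $X_\nu f$. The other two hold because $X_\nu^*NX_\nu$ has order $1$ and $X_\nu^*[X_\nu,N]$ has order $0$.

**Theorem 1.** *The exact pressure and gap satisfy $\langle Xp,Xw\rangle=0$.*

*Proof.* Put $\psi=X_\nu w\in H^{1/2}$. The gradient of $w$ vanishes a.e. on $\{w=0\}$, so $p\psi=0$. Take smooth functions $p_m\to p$ and $\psi_m\to\psi$ in $H^{1/2}$, supported in a fixed compact set, and put
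$$\tilde p_m=(p_m-|\psi_m|)^+,\qquad \tilde\psi_m=(|\psi_m|-|p_m|)^+\operatorname{sgn}\psi_m .$$
These formulas define a Lipschitz map of $\mathbb R^2$ which fixes the values of $(p,\psi)$. Composition with a Lipschitz map is continuous in $H^{1/2}$, by generalized dominated convergence in the double integral defining the norm. Thus $\tilde p_m\to p$ and $\tilde\psi_m\to\psi$ in $H^{1/2}$.

The functions $\tilde p_m,\tilde\psi_m$ are Lipschitz and their product is zero. Therefore $\tilde\psi_mX_\nu\tilde p_m=0$ a.e. Integrating and passing to the limit proves the theorem. □

In the plane the pressure is more regular. The next theorem is auxiliary, and its exponent is familiar from the scalar problem [13]. The proof uses the classical device of squaring a complex gradient (cf. [11]) and an estimate for square roots in the spirit of [12].

**Theorem 2.** *If $d=2$, then $p\in H^s$ for every $s<1$.*

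*Proof.* Suppose $p\in H^s$ with $1/2\le s<1$. Consider one of the finitely many components of $\Sigma$ that meet $\operatorname{supp}\chi$, and regard it as a subset of a circle. The other components contribute smooth terms.

Since $N$ is real, symmetric, nonnegative and elliptic, its principal symbol is $\alpha(x)/|\xi|$ with $\alpha>0$. Let $\mathcal H$ be the periodic Hilbert transform. Then
$$\psi:=-\chi w'/\alpha=\mathcal Hp+f,\qquad f\in H^{1+s},\qquad p\psi=0 .$$
The identity $(\mathcal Hp)^2-p^2=2\mathcal H(p\mathcal Hp)+\mathrm{const}$ gives
$$Q:=\psi^2-p^2=2\big(f\mathcal Hp-\mathcal H(fp)\big)+f^2+\mathrm{const}. \tag{6}$$

A product $\hat f(m-j)\hat p(j)$ contributes to the $m$th Fourier coefficient of the commutator only if $\operatorname{sgn}m\ne\operatorname{sgn}j$. In that case $|m|,|j|\le|m-j|$. Moreover, $\sum_j(1+|j|)^{-\varepsilon}|\hat p(j)|<\infty$ for every $\varepsilon>0$. Young's convolution inequality therefore yields $Q\in H^\beta$ for all $\beta<1+s$.

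We have $p=(Q^-)^{1/2}$, where $Q^-=\max(-Q,0)$. For small $h>0$ put
$$\Theta(t)=(t^-+h^2)^{1/2},\qquad \Psi(t)=\log(1+|t|/h^2)\operatorname{sgn}t,$$
and let $\Delta_h$ be the difference operator with step $h$. Since $(\Theta')^2\le\Psi'$, the Cauchy–Schwarz inequality gives
$$\int|\Delta_h\Theta(Q)|^2\le\int\Delta_hQ\,\Delta_h\Psi(Q)=\int(\Delta_{-h}\Delta_hQ)\,\Psi(Q)\le Ch^\beta\log\frac1h .$$
As $|\Theta(Q)-p|\le h$, the same bound holds for $\|\Delta_hp\|^2$. Thus $p\in H^{s'}$ for all $s'<(1+s)/2$. Starting from $s=1/2$ and repeating the argument, we reach every exponent below $1$. □

**Definition 1.** The pressure has a *square-root edge* if, in a smooth coordinate patch of $\Sigma$ around the origin,
$$p=0\ \text{ for }y>0,\qquad p\ge c|y|^{1/2}\ \text{ for }y<0,\qquad|\nabla w|\le C|y|^{1/2},$$
with $c>0$. Here $y=x_1$ if $d=2$. If $d=3$, then $y=x_1-\gamma(x_2)$, where $\gamma$ is Lipschitz and $\gamma(0)=0$.

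*Remark.* For $d=2$ it suffices that, at some point $x_0\in\Sigma$, $p(x_0)=0$ and $p(x)|x-x_0|^{-1/2}\not\to0$. Indeed, the proof above shows that $Q\in C^1$, and then $x_0$ is a simple zero of $Q$.

## 2. The duality methods

Fix $r>0$. The modified Lagrangian functional is
$$M(v,l)=J(v)+\frac1{2r}\Big(\big\|(l+r(v_n-g))^+\big\|^2-\|l\|^2\Big).$$

We group the steps into cycles $j=0,1,2,\dots$. Cycle $j$ starts from a multiplier $l^0$ and has $I=2^j$ steps. The step lengths are $\sigma_i>0$, and $t_i=\sigma_1+\dots+\sigma_i$. We consider two choices of parameters:

- the *plain method*, with $\sigma_i=r$ and $\theta_i=1$;
- the *accelerated method*, with $\sigma_i^2=rt_i$ and $\theta_i=\sigma_i/t_i$.

In both cases $\sigma_i\theta_i=r$, $\theta_1=1$ and $\sigma_i\ge r$. Along with the multipliers $l^i$ we form
$$\lambda^0=l^0,\qquad\lambda^i=(1-\theta_i)\lambda^{i-1}+\theta_il^i. \tag{7}$$
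Each method can be run with either of the following steps.

**Modified step** (any $r>0$):
$$u^i\in\operatorname*{argmin}_{v\in W}\big\{M(v,\theta_il^{i-1})+(1-\theta_i)(\lambda^{i-1},v_n)\big\},\qquad l^i=\big(l^{i-1}+\sigma_i(u^i_n-g)\big)^+ .$$

**Classical step** (when $r\|N\|_{L_2\to L_2}<1$). Put $z=u_0-Z\big((1-\theta_i)\lambda^{i-1}+\theta_il^{i-1}\big)$ and
$$l^i=\big(l^{i-1}+\sigma_i(z_n+\rho_n-g)\big)^+,\qquad u^i=u_0-Z\lambda^i+\rho .$$
Here $\rho\in R$ is chosen to minimize $\|l^i\|^2/(2\sigma_i)-L(\rho)$. Apart from this finite-dimensional problem, the step needs only the linear solve $Zl^i$.

The minimizers exist. Indeed, normalizing an unbounded sequence in a sublevel set would give a nonzero $\rho\in R$ with $\rho_n\le0$ and $L(\rho)\ge0$, contrary to (A).

The next cycle starts from $\lambda^I$. **The first cycle starts from any function in $L_4(\Gamma_K)\cap H^1_{loc}(\Sigma)$.** In the plain method the cycles are only bookkeeping, and with modified steps it is the multiplier method of [14].

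Let $k$ count all steps. The output $(U^k,\Lambda^k)$ of the plain method is its current pair $(u^i,l^i)$. The accelerated method gives its output at the end of each cycle:
$$(U^k,\Lambda^k)=t_I^{-1}\sum_{i=1}^I\sigma_i\,(u^i,\lambda^i),\qquad k=2^{j+1}-1 .$$
Limits in $k$ for this method are taken along these values.

Put $\tau=\tau_j=t_I$, and let $\kappa=1$ for the plain method and $\kappa=2$ for the accelerated one. In the latter case $t_i\sim ri^2/4$. Thus $\tau_j$ is comparable to $k^\kappa$, and $2\le\tau_{j+1}/\tau_j\le5$ for large $j$.

Within a cycle we use the notation
$$e^i=l^i-p,\quad f^i=\lambda^i-p,\quad\delta^i=l^i-l^{i-1},\quad\bar e^m=t_m^{-1}\sum_{i=1}^m\sigma_ie^i,\quad\rho^i=\Pi(u^i-u).$$
Let $\iota=0$ for the modified step and $\iota=1$ for the classical step. For $i\ge1$ the optimality conditions show that $u^i$ is in equilibrium with $\lambda^i$, that $(e^i,\rho_n)=0$ for all $\rho\in R$, and that
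$$l^i=(l^{i-1}-\sigma_iw^i+\iota rN\delta^i)^+,\qquad w^i:=g-u^i_n=w+Nf^i-\rho^i_n. \tag{8}$$
In particular, all multipliers belong to $H^1_{loc}(\Sigma)$.

Put $B=\mathrm{Id}-\iota rN$. The norm $\|f\|_B=(Bf,f)^{1/2}$ is equivalent to $\|f\|$, and (8) means that
$$l^i\ge0,\qquad\mu^i:=B\delta^i+\sigma_iw^i\ge0,\qquad l^i\mu^i=0. \tag{9}$$

Every symmetric nonnegative bilinear form $b$ satisfies
$$2\sum_{i=1}^m\sigma_ib(e^i,f^i)\ge\sum_{i=1}^m\sigma_ib(f^i,f^i)+t_mb(\bar e^m,\bar e^m). \tag{10}$$
For the plain method $f^i=e^i$, and this is Jensen's inequality. For the accelerated method $f^i=\bar e^i$ and $\sigma_ie^i=t_if^i-t_{i-1}f^{i-1}$. Hence
$$2\sigma_ib(e^i,f^i)\ge(\sigma_i+t_i)\,b(f^i,f^i)-t_{i-1}b(f^{i-1},f^{i-1}),$$
and summation gives (10).

We measure the starting point of cycle $j$ by
$$E=E_j=\|l^0-p\|_B,\qquad G=G_j=\|Xl^0\|_B,\qquad S=S_j=\|l^0\|_{L_4}.$$
Let $\mathcal L_j$ be the convex hull of $l^0,\dots,l^I$. It contains the output multipliers of the cycle and the next starting point. Constants below may depend on the problem, on $r$, on $\chi$ and $X$, and on the initial multiplier. They do not depend on the cycle or the step.

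**Theorem 3.** *For $1\le m\le I$,*
$$\sum_{i=1}^m\Big(\|\delta^i\|_B^2+2\sigma_i(l^i,w)+\sigma_i\|f^i\|_N^2\Big)+t_m\|\bar e^m\|_N^2\le E^2-\|e^m\|_B^2, \tag{11}$$
$$\sum_{i=1}^m\sigma_i\|u^i-u\|_W^2\le C\big(E^2-\|e^m\|_B^2\big). \tag{12}$$
*Every $l\in\mathcal L_j$ satisfies*
$$\|l-p\|_B\le E,\qquad\|l\|_{L_4}\le S+C\tau^{1/2}\big(E^2-\|l-p\|_B^2\big)^{1/2}. \tag{13}$$

*Proof.* By (9), $(\mu^i,e^i)=-(\mu^i,p)\le0$. In view of (2) and (8), this reads
$$\|e^i\|_B^2-\|e^{i-1}\|_B^2+\|\delta^i\|_B^2+2\sigma_i(l^i,w)+2\sigma_i(e^i,Nf^i)\le0 .$$
For the plain method this shows that $\|e^i\|_B$ is nonincreasing. For both methods, summation and (10) give (11) and the first part of (13). Thus $E_{j+1}\le E_j$, and all multipliers are bounded in $L_2$.

Next we show that
$$\|u^i-u\|_W^2\le C\big(\|f^i\|_N^2+(l^i,w)+\sigma_i^{-2}\|\delta^i\|^2\big). \tag{14}$$
By (3), only $\rho^i$ has to be estimated, so let $R\ne\{0\}$. Since $(l^i,\rho_n)=L(\rho)$ and $L|_R\ne0$, the $L_1$ norms of the $l^i$ are bounded below by a positive constant. Their $L_2$ norms are bounded above. Hence, for a fixed small $c>0$, the set
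$$\omega_i=\{l^i\ge c,\ w\le1/c\}$$
has measure at least $c$.

Condition (A) and compactness of the unit sphere of $R$ give $\|\rho\|_W\le C\|\rho_n\|_{L_2(\omega)}$ for all $\rho\in R$, uniformly over sets $\omega$ of measure at least $c$. On $\omega_i$ we have $\mu^i=0$, and so
$$\rho^i_n=w+Nf^i+\sigma_i^{-1}B\delta^i,\qquad w^2\le c^{-2}l^iw .$$
This proves (14). Inequality (12) follows from (11), (14) and $\sigma_i\ge r$.

Finally, (8) and $w\ge0$ imply
$$0\le l^i\le|l^{i-1}|+\sigma_i|(u^i-u)_n|+r|N\delta^i| .$$
Sum these inequalities and use (4), (11), (12) and the Cauchy–Schwarz inequality. This gives the second part of (13) for $l=l^m$. Its left side is convex in $l$ and its right side is concave, so it holds on $\mathcal L_j$. □

The next estimate controls the derivatives of the multipliers.

**Theorem 4.** *Let $\phi\in H^1$ be supported in $\operatorname{supp}\chi$, and put*
$$A=1+\|\phi\|_1+\tau^{1/2}\|p-\phi\|_{1/2}.$$
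*Then for $1\le m\le I$, with $C\ge1$ independent of $\phi$,*
$$\|Xl^m\|_B^2+\frac12\sum_{i=1}^m\sigma_iq(f^i)+\frac12t_mq(\bar e^m)\le\widetilde G^2:=G^2+CA\tau E+CA^2. \tag{15}$$

*Proof.* The functions $l^i$ and $\mu^i$ lie in $H^1_{loc}(\Sigma)$ and have product zero. Therefore $X_\nu l^i\,X_\nu\mu^i=0$ a.e., and
$$(Xl^i,XB\delta^i)+\sigma_i(Xl^i,Xw^i)=0. \tag{16}$$

By Theorem 3, $\|l^i\|$ is bounded, while $\|e^i\|$, $\|f^i\|$, $\|\delta^i\|$ and $\|\rho^i\|_W$ are $O(E)$. Hence (5) and integration by parts give
$$\begin{aligned}(Xl^i,XB\delta^i)&=(Xl^i,BX\delta^i)+O(E),\\ (Xl^i,XNf^i)&=q(e^i,f^i)+q(p,f^i)+O(E),\\ (Xl^i,X\rho^i_n)&=O(E).\end{aligned}$$
For the remaining term we use Theorem 1 and the smoothness of $w-Np$:
$$(Xl^i,Xw)=\langle Xe^i,Xw\rangle=q(p,e^i)+O(E).$$
Substitution into (16) yields
$$\|Xl^i\|_B^2-\|Xl^{i-1}\|_B^2+2\sigma_i\big(q(e^i,f^i)+q(p,f^i)+q(p,e^i)\big)\le C\sigma_iE .$$
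Summing and applying (10), we obtain
$$\|Xl^m\|_B^2+\sum_{i=1}^m\sigma_i\big(q(f^i)+2q(p,f^i)\big)+t_m\big(q(\bar e^m)+2q(p,\bar e^m)\big)\le G^2+C\tau E .$$

For $f=f^i$ or $f=\bar e^m$, write $p=(p-\phi)+\phi$ and use (5):
$$2|q(p,f)|\le\tfrac12q(f)+2q(p-\phi)+C\|\phi\|_1E\le\tfrac12q(f)+CA^2/\tau+CAE .$$
This gives (15). □

**Theorem 5.** *Assume (A) and (B), and let $p\in H^s$ with $1/2\le s<1$. Then, with either step,*
$$\|U^k-u\|_W=o\big(k^{-\kappa(s+1/2)}\big),\qquad\|\Lambda^k-p\|=o\big(k^{-\kappa s}\big).$$
*Moreover, $\Lambda^k\to p$ in $H^s_{loc}(\Sigma)$, and $U^k\to u$ in $H^{s+3/2}$ near every point of $\Sigma$. One can always take $s=1/2$. If $d=2$, one can take any $s\in[1/2,1)$.*

*Proof.* Mollification of $p$ at scale $1/\tau$ gives functions $\phi_\tau$ such that, as $\tau\to\infty$,
$$\|\phi_\tau\|_1=o(\tau^{1-s}),\qquad\|p-\phi_\tau\|_\alpha=o(\tau^{\alpha-s})\quad(0\le\alpha\le s). \tag{17}$$
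For large $j$ we use $\phi=\phi_{\tau_j}$ in Theorem 4. Then $A=A_j=o(\tau_j^{1-s})$.

With the constant from (13), put
$$\widetilde S=S+C\tau^{1/2}(E_j^2-E_{j+1}^2)^{1/2},\qquad Y_j=G_j+S_j^2,\qquad\widetilde Y_j=\widetilde G+\widetilde S^2 .$$
The next starting point lies in $\mathcal L_j$, so (13) and (15) give $Y_{j+1}\le\widetilde Y_j$.

*Step 1: reduction of the error in one cycle.* There is a nonnegative $l\in\mathcal L_j$ such that $e=l-p$ satisfies
$$\|e\|_B\ge E_{j+1},\qquad\|e\|_N^2+(l,w)\le CE^2/\tau,\qquad q(e)\le C\widetilde G^2/\tau. \tag{18}$$
For the accelerated method take $l=\lambda^I$ and use (11) and (15). For the plain method, the same inequalities and Chebyshev's inequality give an index $i$ for which $l=l^i$ satisfies the last two bounds. The first bound then holds by monotonicity. In both cases $\|l\|_{L_4}\le\widetilde S$ by (13).

Since $E$ is bounded, $\tau E^2\le C\tau E\le C\widetilde G^2$. Thus (4), (5) and (18) give
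$$\|\chi e\|^2\le C\|\chi e\|_{-1/2}\|\chi e\|_{1/2}\le CE\widetilde G/\tau .$$
Where $\chi\ne1$ we have $p=0$ and $w\ge\mathrm{const}>0$. Hence
$$\|(1-\chi)e\|\le\|(1-\chi)l\|_{L_1}^{1/3}\|l\|_{L_4}^{2/3}\le CE^{2/3}(\widetilde S^2/\tau)^{1/3}.$$
By Young's inequality, for every $\varepsilon>0$,
$$E_{j+1}\le\varepsilon E_j+C_\varepsilon\widetilde Y_j/\tau_j. \tag{19}$$

*Step 2: growth of $Y_j$.* For every $\eta>0$,
$$\widetilde G\le G+\tfrac12\eta\,\tau E+C_\eta A,\qquad\widetilde S^2\le(1+\varepsilon)S^2+C'_\varepsilon(E_j-E_{j+1})\,\tau E .$$
The sequence $E_j$ is nonincreasing, so $E_j-E_{j+1}\to0$. For all large $j$ we therefore have
$$\widetilde Y_j\le(1+\varepsilon)Y_j+\eta\,\tau_jE_j+C_\eta A_j. \tag{20}$$

*Step 3: the recursion.* Choose $\varepsilon\le1/10$ with $(1+\varepsilon)^2<2^{1-s}$. Set $\beta=\varepsilon/(5C_\varepsilon)$, $\eta=\beta/4$ and $V_j=Y_j+\beta\tau_jE_j$. For large $j$, (19), (20) and $\tau_{j+1}\le5\tau_j$ give
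$$V_{j+1}\le(1+\varepsilon)\widetilde Y_j+\tfrac12\beta\tau_jE_j\le(1+\varepsilon)^2V_j+CA_j .$$
Divide by $\tau_{j+1}^{1-s}\ge2^{1-s}\tau_j^{1-s}$. The resulting recursion for $V_j/\tau_j^{1-s}$ has a factor less than one and a free term tending to zero. Consequently
$$E_j=o(\tau_j^{-s}),\qquad\sup_{l\in\mathcal L_j}\|\chi l\|_1\le C(1+\widetilde G)=o(\tau_j^{1-s}). \tag{21}$$

Interpolate $\chi l-\phi_{\tau_j}$ between $L_2$ and $H^1$, and use (17). This gives
$$\sup_{l\in\mathcal L_j}\|\chi(l-p)\|_\alpha=o(\tau_j^{\alpha-s}),\qquad0\le\alpha\le s. \tag{22}$$
The cutoff $\chi$ can be taken equal to one on any compact subset of $\Sigma$. Thus both assertions about $\Lambda^k$ are proved.

*Step 4: the displacement.* For the accelerated method, (12) and convexity give $\|U^k-u\|_W^2\le CE_j^2/\tau_j$.

For the plain method put $\Phi(l)=\frac12\|l-p\|_N^2+(l,w)$. After the very first step we have $l^{i-1}\ge0$ and $(\delta^i,\rho^i_n)=0$. Hence $(\mu^i,\delta^i)\le0$, and by convexity
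$$\Phi(l^i)-\Phi(l^{i-1})\le(w^i,\delta^i)\le-r^{-1}\|\delta^i\|_B^2 .$$
This monotonicity and (11) show that $\Phi\le CE_{j-1}^2/\tau_{j-1}$ at the end of cycle $j-1$. By (14), every step of cycle $j$ satisfies
$$\|u^i-u\|_W^2\le C\Phi(l^{i-1})\le CE_{j-1}^2/\tau_{j-1}.$$

In both cases (21) gives the stated rate. Local convergence in $H^{s+3/2}$ follows from (3), (22) and the regularity of $Z$. □

The relation between regularity and speed can be reversed for each individual problem.

**Theorem 6.** *Suppose that $\|U^k-u\|_W=O(k^{-\kappa(s+1/2)})$ for one of the methods and some $s\in(1/2,1]$. Then $p\in H^{s'}$ for every $s'<s$.*

*Proof.* Put $\gamma=s+1/2$, and suppose that $p\in H^{\alpha-1/2}$ with $1\le\alpha<\gamma$. This is true for $\alpha=1$. Let $p_j=\chi\Lambda^k$ at the end of cycle $j$. By (3), (4) and (21),
$$\|p_j-p\|_{-1/2}\le C\tau_j^{-\gamma},\qquad\|p_j\|_1\le C\tau_j^{3/2-\alpha}.$$
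By interpolation, $\sum_j(p_{j+1}-p_j)$ converges in $H^{\beta-1/2}$ whenever
$$0\le\beta<\frac{3\gamma/2}{\gamma+3/2-\alpha}=\alpha+\frac{(\gamma-\alpha)(3/2-\alpha)}{\gamma+3/2-\alpha}.$$
The gain over $\alpha$ is bounded away from zero as long as $\alpha$ stays away from $\gamma$. Repeating the argument proves the theorem. □

At a square-root edge, the limiting exponents of Theorem 5 cannot be improved even along a subsequence of the outputs.

**Theorem 7.** *Assume (A) and (B). Let $p\in H^s$ for all $s<1$, which is automatic if $d=2$, and let $p$ have a square-root edge. Then, with either step and any initial multiplier in $L_4(\Gamma_K)\cap H^1_{loc}(\Sigma)$,*
$$\lim_{k\to\infty}\frac{\log\|U^k-u\|_W}{\log k}=-\frac{3\kappa}2,\qquad\lim_{k\to\infty}\frac{\log\|\Lambda^k-p\|}{\log k}=-\kappa .$$

*Proof.* Theorem 5 gives the upper bounds. For the lower bounds we show that the multipliers are almost flat across a thin strip around the edge.

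Shrink the patch in Definition 1 and choose $\chi=1$ near its closure. Let $\omega_h$ be the strip $|y|<h$ in this patch. The one-dimensional embedding $H^{1/4}\subset L_4$, applied in the variable $x_1$, and the regularity of $N$ give
$$\|XNf\|_{L_2(\omega_h)}\le Ch^{1/4}\big(\|\chi f\|_{1/4}+\|f\|\big).$$
We also have $\|Xw\|_{L_2(\omega_h)}\le Ch$ and $\|X\rho^i_n\|_{L_2(\omega_h)}\le Ch^{1/2}E$. By (8), almost everywhere,
$$|Xl^i|\le|Xl^{i-1}|+\sigma_i\big(|Xw|+|XNf^i|+|X\rho^i_n|\big)+r|XN\delta^i| .$$

Sum this inequality over all steps up to the end of cycle $j$, using (21) and (22) with $\alpha=1/4$. Restarts take convex combinations and so preserve the bound. For each $s\in[1/2,1)$ we obtain
$$\sup_{l\in\mathcal L_j}\|Xl\|_{L_2(\omega_h)}\le\|Xl^{\rm in}\|_{L_2(\omega_h)}+C\tau_jh+C_sh^{1/4}\tau_j^{5/4-s},$$
where $l^{\rm in}$ is the initial multiplier. Fix $\varepsilon\in(0,1)$, and take $h=\tau_j^{-1-\varepsilon}$ and $s>1-\varepsilon/4$. The right side tends to zero, so
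$$\|\nabla\Lambda^k\|_{L_2(\omega_h)}\to0. \tag{23}$$

Let $\psi\in C_0^\infty(-1,1)$ be odd, nonzero, and nonnegative on $(-1,0)$. Let $\zeta(x_2)\ge0$ be a nonzero smooth cutoff supported near zero, omitted if $d=2$. Define $\varphi$ by $\varphi\,d\Gamma=\psi(y/h)\zeta(x_2)\,dx$. Then
$$\|\varphi\|\le Ch^{1/2},\qquad\|\varphi\|_1\le Ch^{-1/2},\qquad\|\varphi\|_{1/2}\le C.$$
Definition 1 gives $(p,\varphi)\ge ch^{3/2}$. Since $\psi$ has a compactly supported primitive, integration by parts in $x_1$ and (23) give
$$|(\Lambda^k,\varphi)|\le Ch^{3/2}\|\nabla\Lambda^k\|_{L_2(\omega_h)}=o(h^{3/2}).$$

Hence $(p-\Lambda^k,\varphi)\ge ch^{3/2}$ for all large $k$. With (3) and (4), this yields
$$\|\Lambda^k-p\|\ge ch,\qquad\|U^k-u\|_W\ge c\|\chi(\Lambda^k-p)\|_{-1/2}\ge ch^{3/2}.$$
Since $h$ is comparable to $k^{-\kappa(1+\varepsilon)}$ and $\varepsilon$ is arbitrary, the theorem follows. □

## 3. Conclusion and discussion

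Under (A) and (B), and for an initial multiplier in $L_4(\Gamma_K)\cap H^1_{loc}(\Sigma)$, the $H^1$ error of the displacement is as follows.

| Situation | Plain method | Accelerated method |
|---|---|---|
| $d=2,3$, no further hypothesis | $o(k^{-1})$ | $o(k^{-2})$ |
| $d=2$, or $d=3$ with $p\in H^s$ for all $s<1$ | $O(k^{-3/2+\varepsilon})$ | $O(k^{-3+\varepsilon})$ |
| The same, with a square-root edge | $k^{-3/2+o(1)}$ | $k^{-3+o(1)}$ |

In the last two cases, the accelerated method with classical steps reaches accuracy $\delta$ in $O(\delta^{-1/3-\varepsilon})$ linear solves with one fixed stiffness operator. The general theory guarantees $O(\delta^{-1})$ solves.

For $d=3$, regularity of $p$ beyond $H^{1/2}$ is a hypothesis here. It holds for pressures of Hertz type. Suppose the contact zone is a Lipschitz domain, and that $p\le C\varrho^{1/2}$ and $|\nabla p|\le C\varrho^{-1/2}$, where $\varrho$ is the distance to its edge. Then $\|\Delta_hp\|^2\le C|h|^2\log(1/|h|)$ in local coordinates, so $p\in H^s$ for all $s<1$.

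Condition (B) admits polygonal bodies, including the trapezoid of [14], but only for loads under which the gap stays open near the ends of $\Gamma_K$. Contact reaching a corner is not covered. We have also not treated inexact steps, discretization, or the proximal variant of [14]. It remains open whether the factors $k^{o(1)}$ can be replaced by constants.

## References

[1] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. **16** (2006), 697–725.

[2] F. Chouly and P. Hild, *On convergence of the penalty method for unilateral contact problems*, Appl. Numer. Math. **65** (2013), 27–40.

[3] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[4] K. Frick and M. Grasmair, *Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities*, Inverse Problems **28** (2012), 104005.

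[5] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[6] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992), 649–664.

[7] I. Hlaváček, J. Haslinger, J. Nečas, and J. Lovíšek, *Solution of Variational Inequalities in Mechanics*, Springer, 1988.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[9] Y. Kanno, *An accelerated Uzawa method for application to frictionless contact problem*, arXiv:1701.03658.

[10] D. Kinderlehrer, *Remarks about Signorini's problem in linear elasticity*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **8** (1981), 605–645.

[11] H. Lewy, *On the coincidence set in variational inequalities*, J. Differential Geom. **6** (1972), 497–501.

[12] P.-L. Lions and C. Villani, *Régularité optimale de racines carrées*, C. R. Acad. Sci. Paris Sér. I **321** (1995), 1537–1541.

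[13] M. Moussaoui and K. Khodja, *Régularité des solutions d'un problème mêlé Dirichlet–Signorini dans un domaine polygonal plan*, Comm. Partial Differential Equations **17** (1992), 805–826.

[14] R. V. Namm and G. Woo, *Lagrange multiplier method for solving variational inequality in mechanics*, J. Korean Math. Soc. **52** (2015), 1195–1207.

[15] Yu. E. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.

[16] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. **1** (1976), 97–116.

[17] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim. **30** (2020), 262–289.

[18] B. Sprung and T. Hohage, *Higher order convergence rates for Bregman iterated variational regularization of inverse problems*, Numer. Math. **141** (2019), 215–252.

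[19] G. Stadler, *Path-following and augmented Lagrangian methods for contact problems in linear elasticity*, J. Comput. Appl. Math. **203** (2007), 533–547.
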